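# A Short Proof of the Edmonds–Karp Bound on Shortest Augmenting Paths

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Edmonds and Karp proved that, in a network with $n$ nodes and positive real capacities, repeated augmentation along paths with fewest arcs reaches a maximum flow in at most $\frac14(n^3-n)$ steps. This paper gives a short proof of their theorem, constant included.

To each edge we attach one number: the length of a shortest residual walk from source to sink that uses the edge in either direction. An exchange of tails between two walks shows that an augmentation lowers none of these numbers, and raises that of a bottleneck by at least two. Hence no edge is a bottleneck more than $\lfloor n/2\rfloor$ times. The proof needs no distance labels on the nodes and no division into phases, and its one lemma concerns a single augmentation.

The exchange of tails is a known device, and the closest earlier proofs are those of Schrijver and of Korte and Vygen. The simplification comes from applying the exchange to the number attached to an edge, where they apply it to the distance from source to sink.

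KEY WORDS AND PHRASES: maximum flow, shortest augmenting path, analysis of algorithms

## 1. The Maximum Flow Problem

1.1. AUGMENTING PATHS. A *network* $N$ has $n$ nodes, among them a *source* $s$ and a *sink* $t\ne s$, and a set $A$ of *arcs*, which are ordered pairs of distinct nodes. Each arc $(u,v)$ has a real *capacity* $c(u,v)>0$. An *edge* is an unordered pair $\{u,v\}$ such that one or both of $(u,v)$ and $(v,u)$ lie in $A$. The number $m$ of edges is at most $\binom n2$.

A *flow* is a function $f$ on $A$, with $0\le f\le c$, whose inflow and outflow agree at every node other than $s$ and $t$. Its *value* is the net outflow from $s$. Take $c$ and $f$ to be zero outside $A$, and put

$$r(u,v)=c(u,v)-f(u,v)+f(v,u).$$

The *residual network* $N^f$ has as its arcs the pairs $(u,v)$ with $r(u,v)>0$.

Walks are directed and may repeat nodes and arcs. A *path* is a walk that repeats no node. The length $|W|$ of a walk is its number of steps, and $W$ *uses* the edge $\{u,v\}$ if $(u,v)$ or $(v,u)$ is one of these steps.

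Let $P$ be an $s$–$t$ path in $N^f$, and let $\epsilon$ be the least value of $r$ on $P$. The arcs of $P$ where this value is attained are *bottlenecks*, and we use the same word for their edges. To *augment* along $P$, take each arc $(u,v)$ of $P$, add $\alpha=\min(\epsilon,\,c(u,v)-f(u,v))$ to $f(u,v)$, and subtract $\epsilon-\alpha$ from $f(v,u)$. This gives a flow $f'$ whose value is greater by $\epsilon$.

For $(u,v)$ on $P$, the augmentation lowers $r(u,v)$ by $\epsilon$ and raises $r(v,u)$ by $\epsilon$. It changes no other value of $r$. Therefore:

(i) every arc of $N^{f'}$ is an arc of $N^f$ or the reverse of an arc of $P$;

(ii) no bottleneck arc of $P$ is an arc of $N^{f'}$.

The labeling method of Ford and Fulkerson [6], in the form used in [4], augments until $N^f$ has no $s$–$t$ path. The flow is then maximum. Indeed, if $X$ is the set of nodes reachable from $s$ in $N^f$, the arcs of $A$ leaving $X$ are full and those entering $X$ are empty. So the value of $f$ equals the total capacity leaving $X$, which no flow can exceed.

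1.2. EARLIER ARGUMENTS. The result to be proved is Theorem 1 of Edmonds and Karp [4]. Their proof has three propositions and two lemmas. It shows that the distances from $s$ and to $t$ never fall, finds a reversal of an arc between any two of its appearances as a bottleneck, and follows the resulting alternating sequence of augmentations. The count by edges and the gain of two are their ideas. The textbook version in [1] has the same outline. It keeps only the distances from $s$, and counts the two directions of an edge separately, which doubles the bound.

A second argument, due to Dinic [3], divides the computation into phases in which the distance from $s$ to $t$ is constant. It arranges the nodes in layers and shows that, throughout a phase, the supply of arcs from one layer to the next only shrinks. A brief version is in [10]. This gives $m(n-1)$ augmentations, about twice the required number for dense networks. The loss can be recovered by a further count, since the layered network is bipartite.

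A third argument combines two paths that cross an edge in opposite directions. Schrijver [9, Section 10.5] uses it to show that adding the reverses of shortest-path arcs creates no new shortest path, and then counts by phases. Korte and Vygen [8, Section 8.3] use it twice: to show that path lengths never fall, and to show that they rise by two between oppositely directed uses of an arc. They then trace the history of each bottleneck. Faigle, Kern, and Peis [5] extend the technique to regular spaces.

Each of these proofs has a monotonicity statement together with an argument about a stretch of many augmentations, either a phase or the interval in which a lost arc returns. Below, one inequality about one augmentation does the work of both.

That inequality, with $|P|$ in place of $\ell(e)$, is the flow counterpart of an inequality of Hopcroft and Karp [7] for matchings. Following the distances of individual elements is also familiar from matroid intersection [2]. I have not found the inequality with $\ell(e)$, or the resulting proof, in the literature.

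## 2. The Number of Augmentations

2.1. PATHS WITH FEWEST ARCS. The initial flow and the choice among equally short paths are arbitrary.

**THEOREM 1.** *Let $N$ have $n$ nodes, $m$ edges, and positive real capacities. If every augmentation is along a shortest $s$–$t$ path of the current residual network, then each edge is a bottleneck at most $\lfloor n/2\rfloor$ times. Consequently a maximum flow is reached after at most*

$$m\lfloor n/2\rfloor\;\le\;\tfrac14(n^3-n^2)\;\le\;\tfrac14(n^3-n)$$

*augmentations.*

Let $f$ be the current flow and $P$ the chosen shortest path. For each edge $e$ define

$$\ell(e)=\text{the least length of an $s$–$t$ walk in $N^f$ that uses $e$},$$

with $\ell(e)=\infty$ if there is no such walk. Thus $\ell(e)\ge|P|$, with equality if $P$ uses $e$. Call the reverse of an arc of $P$ a *backward step*, whether or not it belongs to $N^f$. The path $P$ itself has no backward steps.

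**LEMMA 1.** *Let $W$ be an $s$–$t$ walk made of arcs of $N^f$ and backward steps, with $b$ backward steps in all, counting repetitions. Then, for every edge $e$ that $W$ uses,*

$$|W|\ge \ell(e)+2b.$$

We first deduce the theorem.

PROOF OF THEOREM 1. By (i), the lemma applies to every $s$–$t$ walk in $N^{f'}$, so the augmentation lowers no $\ell(e)$. If $e$ is a bottleneck, then by (ii) such a walk can use $e$ only by a backward step, so $\ell(e)$ rises by at least 2. But whenever $e$ is a bottleneck, $\ell(e)=|P|$ lies between $1$ and $n-1$. This can therefore happen at most $\lfloor n/2\rfloor$ times, and every augmentation has a bottleneck. ‖

PROOF OF LEMMA 1. We use induction on $b$. For $b=0$ the claim is the definition of $\ell(e)$. Otherwise choose a backward step $(v,u)$ of $W$, and write

$$W=W'\,(v,u)\,W'',\qquad P=P'\,(u,v)\,P''.$$

Exchanging tails gives two $s$–$t$ walks, $W_1=W'P''$ and $W_2=P'W''$. Their lengths add up to $|W|+|P|-2$, and their numbers $b_1,b_2$ of backward steps add up to $b-1$. Since $\ell\ge|P|$ on every edge, induction gives

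$$|W_1|\ge|P|+2b_1,\qquad |W_2|\ge|P|+2b_2 .$$

In at least one of these inequalities we may replace $|P|$ by $\ell(e)$: either $W_1$ or $W_2$ uses $e$, and induction applies to $e$ itself, or else $e=\{u,v\}$ and $\ell(e)=|P|$. Adding them,

$$|W|+|P|-2\;\ge\;\ell(e)+|P|+2(b-1),$$

which is the claim. ‖

2.2. PATHS OF LEAST WEIGHT. Edmonds and Karp also remark on a weighted form of their theorem. For nonnegative weights, which include both of their examples, it follows from the same exchange.

Give the two directions of each edge $e=\{u,v\}$ weights $a(u,v),a(v,u)\ge0$, with $\beta(e)=a(u,v)+a(v,u)>0$. Let $S$ be the greatest weight of an $s$–$t$ path whose steps follow edges in either direction. Suppose that every augmentation is along a residual $s$–$t$ path of least weight. Since the weights are nonnegative, such a path also has least weight among residual $s$–$t$ walks.

Now read "weight" for "length" in Section 2.1. The exchange removes weight $\beta(\{u,v\})$ in place of 2, so Lemma 1 holds with $2b$ replaced by the sum of $\beta$ over the backward steps of $W$. Hence $\ell(e)$ never falls, and each time $e$ is a bottleneck, $\ell(e)$ lies in $[0,S]$ and then rises by at least $\beta(e)$. The number of augmentations is therefore at most

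$$m+S\sum_e \frac1{\beta(e)}.$$
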